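# A PHASE TRANSITION IN THE SECOND TERM OF THE RANDOM PATTERN MATCHING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Slide a random pattern of length $K$ along $n\ge K$ positions of an independent random text, both with i.i.d. symbols, and sum a bounded non-additive score over each alignment. When $\log n=o(K)$, every alignment is asymptotically optimal. We determine the second term of the optimum, almost surely, throughout this range. For the number of matches this term was known to be $\sqrt{2(P-T)K\log n}$ for a range of parameters, where $P$ and $T$ are the sums of the squares and of the cubes of the symbol probabilities. We prove that this formula holds for $K\le n^\kappa$, where $\kappa=(P-2T+P^2)/(P-T)$, and that a smaller expression takes over for longer patterns. Every non-uniform alphabet has $\kappa<1$. We also find the limit law of the optimum, given the pattern, in each regime. For $K=n^\gamma$ with $\kappa<\gamma<1$, the number of near-optimal alignments is asymptotically discrete stable rather than Poisson.

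## 1. INTRODUCTION

Given a text $\mathbf a=(a_i)$, a pattern $b_1\ldots b_K$ and a score $w$, we study
$$M_{n,K}=\max_{1\le i\le n}C_i,\qquad C_i=\sum_{j=1}^K w(a_{i+j-1},b_j).$$
This is an optimization problem with a sum objective and $m=n$ feasible solutions, each of size $N=K$.

Extending work of Burkard and Fincke [6], Szpankowski [15] showed that in such problems the best and the worst solutions agree to first order when $\log m=o(N)$. His estimate of their difference is $O(\sqrt{N\log m})$. This second term is all that a good algorithm can gain over an arbitrary one, and we ask how far its estimate can be improved.

Pattern matching is the application in which [15] singles out the second term as difficult. Let $w$ count matches, let symbol $i$ have probability $p_i$, and put $P=\sum p_i^2$ and $T=\sum p_i^3$. The general bound for $M_{n,K}-KP$ is $\sqrt{2(P-P^2)K\log n}$. As reported in [15], Atallah, Jacquet and Szpankowski [4] obtained
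$$M_{n,K}-KP\sim\sqrt{2(P-T)K\log n}\tag{1}$$
in probability (pr.) for a wide range of parameters. Windows of logarithmic length were treated by Arratia, Gordon and Waterman [2]. A phase transition for a different statistic, the longest exact match, was found in [3].

We show exactly where (1) stops. It holds almost surely (a.s.) for $K\le n^\kappa$ and $\log n=o(K)$, whereas for $n^\kappa<K\le n$
$$M_{n,K}-KP\sim\sqrt{2(T-P^2)K\log(n/K)}+\sqrt{2(P-2T+P^2)K\log K}\qquad\text{(a.s.)}.$$
The two summands come from choosing a stretch of text rich in frequent symbols, and then choosing the best alignment near it. We prove this for general bounded non-additive scores, and refine it to limit laws that include the critical window.

The shape of this formula is that of Derrida's two-level generalized random energy model [9], whose extremes were analysed by Bovier and Kurkova [5]. Here the first level is a moving sum rather than a family of independent variables. Its local Brownian fluctuations enter the limit law, and we evaluate their effect with Dufresne's identity [10]. We also use the Gaussian approximations of Chernozhukov, Chetverikov and Kato [7, 8], and the classical device of counting a cluster by its last exceedance (cf. [12]). To our knowledge, the exact transition for $M_{n,K}$ and the laws at and beyond it are new.

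## 2. RESULTS

We treat the second term first and the limit laws afterwards.

### 2.1 The Second Term

Let $a,b$ be generic text and pattern symbols, write $w=w(a,b)$, and define
$$\mu=Ew,\qquad s^2=\operatorname{Var}E(w|a),\qquad t^2=E\big(w-E(w|a)-E(w|b)+\mu\big)^2 .$$
Put $\sigma^2=s^2+t^2=E\operatorname{Var}(w|b)$ and $\kappa=t^2/\sigma^2$. Our assumptions are these.

**(A)** The sequences $(a_i)_{i\in\mathbb Z}$ and $(b_j)_{j\ge1}$ are independent, and each is i.i.d. Their laws are fixed and may differ.

**(B)** The score is a fixed measurable function with values in $[0,1]$, and $t>0$. That is, $w$ is not a.s. of the form $f(a)+g(b)$.

**(C)** Limits are taken along a sequence of pairs $(n,K)$ with $n\to\infty$, $K\le n$ and $\log n=o(K)$.

**Theorem 1.** *Under (A)–(C),*
$$M_{n,K}-K\mu\sim\sqrt{2K}\,\Psi(n,K)\qquad\text{(a.s.)},$$
*where*
$$\Psi(n,K)=\begin{cases}\sigma\sqrt{\log n},&K\le n^\kappa,\\[2pt] s\sqrt{\log(n/K)}+t\sqrt{\log K},&K>n^\kappa.\end{cases}$$

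**Proof.** Let $\mu_K=E(C_1|\mathbf b)$. For $0\le d<K$,
$$V_K(d):=\operatorname{Cov}(C_1,C_{1+d}\,|\,\mathbf b)=\sum_{j=1}^{K-d}\operatorname{Cov}_a\big(w(a,b_j),w(a,b_{j+d})\big).$$
This has mean $(K-d)s^2+Kt^2\mathbf 1_{d=0}$, and changing one $b_j$ changes it by at most 1. By the bounded differences inequality and the Borel–Cantelli lemma, almost every $\mathbf b$ satisfies, for all large $K$,
$$\max_{0\le d<K}\left|K^{-1}V_K(d)-s^2(1-d/K)-t^2\mathbf 1_{d=0}\right|\le K^{-1/3}.\tag{2}$$
Almost every $\mathbf b$ also satisfies $\mu_K-K\mu=O(\sqrt{K\log\log K})$. Call a pattern with both properties *typical*. We fix one and condition on it for the rest of Section 2.

It suffices to consider $\tilde M(n,K)=M_{n,K}-\mu_K$. Every sequence in (C) has a subsequence covered by Theorem 2 below, whose proof uses only (2) from the present argument. Taking $\omega=1$ there gives $\tilde M\sim\sqrt{2K}\Psi$ (pr.). Here we use that the two expressions for $\Psi$ are asymptotically equal when the limit $z$ in Theorem 2(i) is finite. Consequently the medians of $\tilde M$ have the same asymptotics.

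We pass to almost sure convergence. A best alignment involves $K$ text symbols, and changing the text lowers $\tilde M$ by at most the number of changes among those symbols. Talagrand's convex distance inequality [16] therefore gives
$$\Pr\{|\tilde M-\operatorname{med}\tilde M|\ge\varepsilon\sqrt{K\log n}\}\le4n^{-\varepsilon^2/4}.\tag{3}$$
Round $n$ down and up to $n^-,n^+$, and round $K$ down to $K^-$, within the set $\{\lceil(1+\varepsilon)^j\rceil:j\ge0\}$. The pairs $(n^\pm,K^-)$ satisfy (C), and at most $j+1$ distinct ones have first coordinate $\lceil(1+\varepsilon)^j\rceil$. Hence (3) is summable over them.

Moreover, $\tilde M$ is nondecreasing in $n$, and $\Psi(n^\pm,K^-)=\Psi(n,K)+O(1)$. So a.s., eventually,
$$\tilde M(n,K^-)=\sqrt{2K}\,\Psi(n,K)+O(\varepsilon\sqrt{K\log n}).$$
Since $K-K^-\le\varepsilon K$, Hoeffding's inequality gives
$$\Pr\{|\tilde M(n,K)-\tilde M(n,K^-)|>\sqrt{2\varepsilon K\log n}\}\le2n^{-3},$$
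which is summable over all $K\le n$. As $\Psi$ has order $\sqrt{\log n}$, letting $\varepsilon\to0$ finishes the proof. ■

**Remark.** If $K=n^\gamma$ with $\kappa<\gamma\le1$, the coefficient of $\sqrt{2K\log n}$ is $s\sqrt{1-\gamma}+t\sqrt\gamma$. By the Cauchy–Schwarz inequality, this is strictly less than $\sigma$. Thus the union bound gives the wrong constant even after conditioning on the pattern.

Replacing $w$ by $1-w$ preserves $s$ and $t$. This gives the exact loss of the worst algorithm.

**Corollary 1.** *Under (A)–(C), $\max_{i\le n}C_i-\min_{i\le n}C_i\sim2\sqrt{2K}\,\Psi(n,K)$ (a.s.).* ■

### 2.2 Limit Laws

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Let $S$ be the Slepian process, the continuous centred stationary Gaussian process with covariance $(1-|\tau|)_+$. Define
$$\mathcal N(y)=\#\{1\le i\le n:\ C_i>\mu_K+y\sqrt K\}.$$
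For $s>0$, let $v>0$ solve $K\bar\Phi(v)=(sv/t)^2$, so that $v=\sqrt{2\log K}+o(1)$. Put
$$\lambda=sv/t,\qquad u=\sqrt{2\log(n/K)},\qquad\theta_n=u/\lambda .$$
Up to $o(1)$, the difference $\lambda-u$ has the sign of $K-n^\kappa$.

**Theorem 2.** *Assume (A)–(C) and condition on a typical pattern. Fix $x\in\mathbb R$ and $\omega\in(0,1]$. In (i)–(iii), assume also that $s>0$ and $\log n\le K^{1/8}$.*

(i) *If $\lambda-u\to z\in[-\infty,\infty)$ and $y=\sigma\bar\Phi^{-1}(1/n)+\sigma x/\sqrt{2\log n}$, then*
$$E(1-\omega)^{\mathcal N(y)}\to\exp\{-\omega\,\Phi(-tz/\sigma)\,e^{-x}\}.$$
*When $s=0$ and $\log n\le K^{1/8}$, this conclusion holds with $z=-\infty$.*

(ii) *Suppose that $\lambda-u\to\infty$, $n/K\to\infty$ and $\theta_n\to\theta\in[0,1]$. Let $y=tv+sA$, where*
$$A=u+\frac1u\left(x+\log\frac{u\,\Gamma(1-\theta_n)}{\sqrt{2\pi}\,\Gamma(1+\theta_n)}\right).$$
*Then*
$$E(1-\omega)^{\mathcal N(y)}\to\exp\{-\omega^\theta e^{-x}\}.$$

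(iii) *If $n/K\to L<\infty$, then $(M_{n,K}-\mu_K)/\sqrt K-tv$ converges in law to $s\max_{[0,L]}S$.*

(iv) *Suppose that $\log n>K^{1/8}$. Let $y_n$ be the least number with $\Pr\{C_1>\mu_K+y_n\sqrt K\}\le1/n$, and let $y=y_n+\sigma x/\sqrt{2\log n}$. Then $y_n\sim\sigma\sqrt{2\log n}$ and $E(1-\omega)^{\mathcal N(y)}\to\exp\{-\omega e^{-x}\}$.*

At $\omega=1$ the left sides equal $\Pr\{M_{n,K}\le\mu_K+y\sqrt K\}$, so the optimum has a Gumbel limit in (i), (ii) and (iv). The count $\mathcal N(y)$ is asymptotically Poisson in (i) and (iv). In (ii) with $0<\theta<1$, its limit is the discrete stable law of index $\theta$ [14], which has infinite mean.

**Proof.** Mark each index independently with probability $\omega$. Then $E(1-\omega)^{\mathcal N(y)}$ is the probability that no marked alignment exceeds the threshold. Below, $c$ and $C$ are positive constants independent of $n$ and $K$.

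*Step 1: a Gaussian model.* We use two published results.

* [8, Proposition 2.1] Let $Y_1,\dots,Y_\nu$ be independent centred vectors in $\mathbb R^n$, and let $D\ge1$. Suppose that, in each coordinate $i$, we have $\nu^{-1}\sum_lEY_{li}^2\ge c$, $\nu^{-1}\sum_lE|Y_{li}|^{2+k}\le D^k$ for $k=1,2$, and $Ee^{|Y_{li}|/D}\le2$ for all $l$. Then the rectangle probabilities of $\nu^{-1/2}\sum_l Y_l$ and of the centred Gaussian vector with the same covariance differ by $O((D^2\log^7(n\nu)/\nu)^{1/6})$.
* [7, Theorem 2] Suppose that two centred Gaussian vectors in $\mathbb R^n$ have variances in $[c,C]$, and that the largest difference between their covariances is $\Delta$. Then the distribution functions of their maxima differ by $O(\Delta^{1/3}(1\vee\log(n/\Delta))^{2/3})$.

Take $\nu=n+K-1$, and let $Y_{li}$ be $\sqrt{\nu/K}$ times the centred contribution of $a_l$ to $C_i$. For each $i$, only $K$ symbols contribute. So the first result applies with $D=2\sqrt{\nu/K}$, and by (2) the second applies with $\Delta\le K^{-1/3}$.

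Both errors tend to zero when $\log n\le K^{1/8}$. They do so uniformly over the marked set, since we may repeat coordinates to keep the dimension equal to $n$. In (i)–(iii) we may therefore replace $(C_i-\mu_K)/\sqrt K$ by
$$X_i=sS(i/K)+t\xi_i,$$
where the $\xi_i$ are i.i.d. standard normal and independent of $S$.

This settles the case $s=0$. It also gives (iii). Indeed, $\max_{i\le n}\xi_i=v+o(1)$ (pr.). Given $S$, the same holds for the maximum over the positive proportion of indices at which $S(i/K)$ is within $\varepsilon$ of $\max_{[0,L]}S$.

*Step 2: counting clusters.* Let $(E_i)$ be stationary events such that index sets at distance at least $K$ give independent families. Put
$$\rho=\Pr\{E_0\cap E_1^c\cap\dots\cap E_K^c\},\qquad q=\Pr\{E_1\cup\dots\cup E_K\}.$$
We claim that
$$n/K\to\infty,\quad q\to0,\quad n\rho\to\Lambda<\infty\quad\Longrightarrow\quad\Pr\{E_1^c\cap\dots\cap E_n^c\}\to e^{-\Lambda}.\tag{4}$$

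Let $I_i$ indicate $E_i\cap E_{i+1}^c\cap\dots\cap E_{i+K}^c$. It is independent of $(I_j:|j-i|>2K)$. The Chen–Stein bound [1, Theorem 1] gives
$$\Big|\Pr\Big\{\sum_{i=1}^nI_i=0\Big\}-e^{-n\rho}\Big|\le n(4K+1)\rho^2+2n\sum_{d=1}^{2K}EI_{-d}I_0 .$$
The terms with $d\le K$ vanish. The sum $\sum_{K<d\le2K}I_{-d}$ is at most the indicator of $\bigcup_{K<d\le2K}E_{-d}$, which is independent of $I_0$. So the right side is at most $n(4K+1)\rho^2+2n\rho q\to0$.

Finally, if one of $E_1,\dots,E_n$ occurs while $I_1=\dots=I_n=0$, then one of $E_{n+1},\dots,E_{n+K}$ occurs. This has probability $q$, and (4) follows.

*Step 3: local coordinates.* In Steps 3–6, $E_i$ is the event that $i$ is marked and $X_i>y$. Write $y=tv+sA$, which defines $A$ in case (i), and put
$$h=\bar\Phi(v)=\lambda^2/K,\qquad r(\zeta)=\bar\Phi(v-\zeta/v)/\bar\Phi(v).$$
Given $S$, the events $E_i$ are independent, with
$$\Pr\{E_i|S\}=\omega h\,r\big(\lambda(S(i/K)-A)\big).\tag{5}$$
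The function $r$ is increasing and log-concave, with $r(0)=1$ and, for large $K$, $1\le r'(0)\le2$. Together with Mills' ratio, this gives
$$r(\zeta)\le e^\zeta\ \ (\zeta\le0),\qquad r(\zeta)\le e^{2\zeta}\ \ (\zeta\ge0),\qquad r(\zeta)\sim e^\zeta\ \ (\zeta=o(v)).\tag{6}$$
A covariance computation shows that
$$S(\tau)=(1-\tau)S(0)+G(\tau),\qquad0\le\tau\le1,\tag{7}$$
where $G$ is independent of $S(0)$ and has covariance $\tau(2-\tau')$ for $\tau\le\tau'$. Thus $G$ is $\sqrt2$ times a Brownian bridge of duration 2.

*Step 4: case (i).* Here $n/K\to\infty$ and $n\Pr\{E_0\}\to\omega e^{-x}$, so $q\to0$. Write $S(0)=sX_0/\sigma^2+(t/\sigma)\xi$, with $\xi$ standard normal and independent of $X_0$. Given $E_0$, we have $X_0-y\to0$ and $S(0)\to\infty$ (pr.).

Since $y/\sigma=\sqrt{u^2+v^2}+o(1)$ and $\sigma v=t\sqrt{\lambda^2+v^2}$,
$$\frac\sigma t\Big(A-\frac{sy}{\sigma^2}\Big)=\frac ts\Big(\sqrt{u^2+v^2}-\sqrt{\lambda^2+v^2}\Big)+o(1)\to-\frac{tz}\sigma .$$
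Hence $\Pr\{S(0)<A\,|\,E_0\}\to\Phi(-tz/\sigma)$. Also $\Pr\{|S(0)-A|\le\varepsilon\,|\,E_0\}\le C\varepsilon$.

Suppose that $S(0)<A-\varepsilon$. By (7) and $S(0)\to\infty$, we have $S<A-\varepsilon/2$ on $[0,1]$, except with probability $o(1)$. By (5) and (6), one of $E_1,\dots,E_K$ then occurs with probability at most $\lambda^2e^{-\lambda\varepsilon/2}\to0$.

The case $S(0)>A+\varepsilon$ matters only for finite $z$, and then $S(0)=O(\lambda)$ (pr.). By (7), $S>A+\varepsilon/2$ on $[0,\lambda^{-2}]$, except with probability $o(1)$. This interval supplies $\lfloor1/h\rfloor$ indices, each with conditional probability at least $\omega h\,r(\lambda\varepsilon/2)$. Since $r(\lambda\varepsilon/2)\to\infty$, one of these events occurs with probability tending to 1.

Thus $n\rho\to\omega e^{-x}\Phi(-tz/\sigma)$, and (4) proves (i).

*Step 5: case (ii) with $\theta>0$.* Throughout (ii) we have $1/(1-\theta_n)=1+u/(\lambda-u)\le1+u$ eventually. So $A-u=O(u^{-1}\log u)$, and the definition of $A$ gives
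$$\frac nK\,\lambda\varphi(A)\,\frac{\Gamma(1-\theta_n)}{\Gamma(\theta_n)}\to e^{-x}.\tag{8}$$
Put $\theta'=A/\lambda$. Then $\theta'\sim\theta_n$ and $1-\theta'\sim1-\theta_n$. By (5) and (6),
$$q\le\Pr\{\max_{[0,1]}S>A-1\}+\lambda^2e^{-\lambda}\to0 .$$

Let $Q(\zeta)$ be the probability that none of $E_1,\dots,E_K$ occurs, given $S(0)=A+\zeta/\lambda$. Integrating over $S(0)$, we obtain
$$n\rho=\frac nK\lambda\varphi(A)\,J,\qquad J=\int_{-\infty}^\infty e^{-\theta'\zeta-\zeta^2/(2\lambda^2)}\,\omega r(\zeta)\,Q(\zeta)\,d\zeta .\tag{9}$$
By (4) and (8), it remains to show that $J\sim\omega^\theta\,\Gamma(1-\theta_n)/\Gamma(\theta_n)$.

We first find the limit of $Q$. By (7), the conditioned process $W(\tau)=\lambda(S(\tau/\lambda^2)-A)$, $0\le\tau\le\lambda^2$, can be realized for all $n$ using one standard Brownian motion $B$:
$$W(\tau)=\zeta+\sqrt2B(\tau)-\tau\Big(\theta'+\frac\zeta{\lambda^2}+\frac{B(2\lambda^2)}{\sqrt2\,\lambda^2}\Big).$$
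In these terms,
$$Q(\zeta)=E\prod_{i=1}^K\big(1-\omega h\,r(W(ih))\big).$$

Take $\zeta=\zeta_n=o(\lambda)$ with $\zeta_n\to\zeta_\infty\in[-\infty,\infty)$. The bracket multiplying $\tau$ tends to $\theta$ a.s. Hence, eventually, $W(\tau)\le\zeta_n+C_B-\theta\tau/2$ for all $\tau$, with $C_B$ finite and independent of $n$. Since $h\to0$ and $Kh\to\infty$, (6) yields
$$h\sum_{i=1}^Kr(W(ih))\to e^{\zeta_\infty}\int_0^\infty e^{\sqrt2B(\tau)-\theta\tau}\,d\tau\qquad\text{(a.s.)},$$
and the largest term $h\,r(W(ih))$ tends to zero. Dufresne's identity [10] says that this integral has the law of $1/g$, where $g$ has density $g^{\theta-1}e^{-g}/\Gamma(\theta)$. By bounded convergence,
$$Q(\zeta_n)\to E\exp\{-\omega e^{\zeta_\infty}/g\}.\tag{10}$$

To integrate this limit, we need the uniform bound
$$r(\zeta)Q(\zeta)\le C\qquad(\zeta\ge0).\tag{11}$$
Suppose first that $\zeta\le v^2$. Then $\theta'+\zeta/\lambda^2\le c_1:=1+t^2/s^2$. Let $\tau_0=r(\zeta)^{-1/2}\in[\sqrt h,1]$. The maximum of $|\lambda G(\tau/\lambda^2)|$ over $[0,\tau_0]$ has fourth moment at most $C\tau_0^2$. So $W\ge\zeta-c_1-1$ on $[0,\tau_0]$, except with probability $C/r(\zeta)$.

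This interval contains at least $\tau_0/(2h)$ points $ih$. By log-concavity,
$$r(\zeta-c_1-1)\ge r(\zeta)\,r(-c_1-1)\ge c\,r(\zeta).$$
Therefore $Q(\zeta)\le C/r(\zeta)+\exp\{-c\sqrt{r(\zeta)}\}$, which gives (11) for $\zeta\le v^2$. For $\zeta>v^2$, use that $Q$ is nonincreasing by (7), and that $r\le1/h=2r(v^2)$.

The integrand in (9) is now bounded by $Ce^{-\theta'\zeta}$ for $\zeta\ge0$, and by $e^{(1-\theta')\zeta}$ for $\zeta\le0$. If $0<\theta<1$, dominated convergence gives
$$J\to\omega\,E\int_{-\infty}^\infty e^{(1-\theta)\zeta}\exp\{-\omega e^\zeta/g\}\,d\zeta=\omega^\theta\,\Gamma(1-\theta)\,Eg^{1-\theta}=\omega^\theta\frac{\Gamma(1-\theta)}{\Gamma(\theta)}.$$

If $\theta=1$, the half-line $\zeta\ge0$ contributes $O(1)$. On the other half-line, substitute $\zeta=-\chi/(1-\theta')$. For fixed $\chi>0$ we have $\zeta\to-\infty$, and $\zeta=o(\lambda)$ because $\lambda-A\to\infty$. By (6) and (10), the integrand tends to $\omega e^{-\chi}$, and it is bounded by $e^{-\chi}$. Hence
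$$J\sim\frac{\omega}{1-\theta'}\sim\omega\,\frac{\Gamma(1-\theta_n)}{\Gamma(\theta_n)},$$
as required.

*Step 6: case (ii) with $\theta=0$.* Let $S^*=\max_{[0,n/K]}S$. Pickands' theorem [11, Chapter 12], applied to the covariance $(1-|\tau|)_+$, says that
$$\Pr\{\max_{[0,L]}S\le\ell\}\to e^{-\Lambda}\quad\text{if }L,\ell\to\infty\text{ and }L\ell\varphi(\ell)\to\Lambda .$$
By (8), $\Pr\{S^*\le A+\varepsilon/u\}\to\exp\{-e^{-x-\varepsilon}\}$ for every real $\varepsilon$. We show that $S^*$ decides whether some $E_i$ occurs. Fix $\varepsilon>0$.

As in (9), the expected number of $i\le n$ for which $E_i$ occurs and $S(i/K)\le A-\varepsilon/u$ is at most
$$\frac C{\theta_n}\int_{-\infty}^{-\varepsilon/\theta_n}e^{(1-\theta')\zeta}\,d\zeta\to0 .$$

For the other direction, put $\ell=A+2\varepsilon/u$. Cut $[0,n/K]$ into equal intervals of length between $\eta/(2u^2)$ and $\eta/u^2$, where $\eta<\varepsilon/4$ is small. Call an interval *bad* if $S$ takes both a value above $\ell$ and a value below $\ell-\varepsilon/u$ on it.

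Let $U$ be the maximum of $|G|$ on the first interval. Then $\Pr\{uU>\chi\}\le Ce^{-c\chi^2/\eta}$. If that interval is bad and $U\le1$, then (7) forces both $S(0)>\ell-U$ and $uU>\varepsilon/3$. For $U\le1$ we also have $\bar\Phi(\ell-U)\le Cu^{-1}\varphi(A)e^{2uU}$. By stationarity and (8), the expected number of bad intervals is at most
$$C\eta^{-1}u^2e^{u^2/2-cu^2/\eta}+C\eta^{-1}E\big[e^{2uU};\,uU>\varepsilon/3\big],$$
with constants independent of $\eta$. This tends to zero when we let $n\to\infty$ and then $\eta\to0$.

If no interval is bad and $S^*>\ell$, then $S\ge A+\varepsilon/u$ on a whole interval. Since $\theta_n\to0$, this interval eventually contains at least $1/h$ points $i/K$. By (5) and $r(\varepsilon/\theta_n)\to\infty$, some $E_i$ then occurs with probability tending to 1.

All limit points of $\Pr\{E_1^c\cap\dots\cap E_n^c\}$ therefore lie between $\exp\{-e^{-x+\varepsilon}\}$ and $\exp\{-e^{-x-2\varepsilon}\}$. Letting $\varepsilon\to0$ completes (ii).

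*Step 7: case (iv).* We return to the original scores. Let $\psi(\beta)=\log Ee^{\beta(C_1-\mu_K)}$. By (2) and $|\psi'''|\le K$, we have $\psi''(\beta)\sim\sigma^2K$ whenever $\beta\to0$.

For $\sqrt K\ll k\ll K$, let $\beta$ solve $\psi'(\beta)=k$, and put $I(k)=\beta k-\psi(\beta)$. Then $I'(k)=\beta\sim k/(\sigma^2K)$ and $I(k)\sim k^2/(2\sigma^2K)$. Exponential tilting, followed by the Berry–Esseen theorem for the tilted sum, gives
$$\Pr\{C_1-\mu_K>k\}=e^{-I(k)}\Big(\frac{1+o(1)}{\beta\sigma\sqrt{2\pi K}}+O(K^{-1/2})\Big)\sim\frac{\sigma\sqrt K}{k\sqrt{2\pi}}\,e^{-I(k)}.$$
Thus $y_n\sim\sigma\sqrt{2\log n}$, and adding $\sigma x/\sqrt{2\log n}$ to $y_n$ multiplies the tail by $e^{-x}+o(1)$. Small negative values of $x$, together with the minimality of $y_n$, show that the tail at $y_n$ is $(1+o(1))/n$.

Let $E_i$ be the event that $i$ is marked and $C_i>\mu_K+y\sqrt K$. We have shown that $n\Pr\{E_0\}\to\omega e^{-x}$. For $1\le d\le K$, the variable $C_0+C_d$ is a sum of independent terms bounded by 2, with variance at most $(2\sigma^2+2s^2+o(1))K$. Bernstein's inequality gives, uniformly in $d$,
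$$\Pr\{E_0\cap E_d\}\le n^{-2\sigma^2/(\sigma^2+s^2)+o(1)}.$$
Here $2\sigma^2>\sigma^2+s^2$ because $t>0$, while $K=n^{o(1)}$. So $q\to0$ and $n\rho\to\omega e^{-x}$, and (4) completes the proof. ■

**Remark.** In [15] the text has length $n$ and is read cyclically. By symmetry, a randomly chosen best cyclic alignment is uniformly placed. The cyclic optimum therefore equals $M_{n-K+1,K}$ with probability at least $1-K/n$. When $n/K\to\infty$, Theorem 2 (with $n-K+1$ in place of $n$) and Theorem 1 (in probability) apply to it as well.

## 3. APPLICATIONS

We specialize to two scores, and then compare two patterns in one text.

### 3.1 The Number of Matches

Let $w(a,b)=\mathbf 1_{a=b}$, and let both strings have symbol probabilities $p_i$, at least two of them positive. Then
$$\mu=P,\qquad s^2=T-P^2,\qquad\sigma^2=P-T,$$
and
$$t^2=P-2T+P^2=\sum_ip_i^2\Big((1-p_i)^2+\sum_{j\ne i}p_j^2\Big)>0 .$$
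Theorem 1 gives the formulas of the Introduction. Since $s^2$ is the variance of $p_a$, it vanishes only for equiprobable symbols. Hence *(1) holds throughout the range (C) if and only if the symbol distribution is uniform on its support*.

For a binary alphabet with probabilities $p$ and $1-p$, the transition is at $K=n^{4p(1-p)}$. Take $p=0.9$ and $K=n^{0.9}$. The coefficient of $\sqrt{2K\log n}$ is about $0.384$ in the general bound of [15] and $0.3$ in (1), while its true value is about $0.247$. When $K=n^{1-o(1)}$, the true second term is $2\sqrt{p(1-p)}$ times the right side of (1). So (1) can be too large by any constant factor.

### 3.2 Product Weights

Let $w(a,b)=ab$, with non-constant symbols in $[0,1]$. These are weights of the quadratic assignment type, optimized over shifts, and $M_{n,K}$ is the peak cross-correlation of the two strings. Here $s^2=(Eb)^2\operatorname{Var}a$ and $t^2=\operatorname{Var}a\,\operatorname{Var}b$, so
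$$\kappa=\operatorname{Var}b\,/\,Eb^2 .$$
The transition depends only on the law of the pattern, and it is caused by the nonzero mean of its symbols. For comparison, Schmidt [13] proved that the union bound is asymptotically exact for the peak sidelobe of the autocorrelation of unbiased signs.

### 3.3 Two Patterns in One Text

Beyond the transition, the best scores of independent patterns remain dependent in the limit.

**Corollary 2.** *In the setting of Theorem 2(ii), let $0<\theta<1$, and write $y(x)$ for the threshold. Let $M'_{n,K}$ and $\mu'_K$ belong to an independent copy $\mathbf b'$ of the pattern, matched against the same text. Conditionally on almost every pair $(\mathbf b,\mathbf b')$,*
$$\Pr\big\{M_{n,K}\le\mu_K+y(x)\sqrt K,\ M'_{n,K}\le\mu'_K+y(x')\sqrt K\big\}\to\exp\big\{-(e^{-x/\theta}+e^{-x'/\theta})^\theta\big\}.$$

**Proof.** As in (2), the conditional covariance of $C_i$ and $C'_{i+d}$ is $s^2(K-|d|)_++O(K^{2/3})$, uniformly in $d$. Apply Step 1 to the joint vector, rescaling its second half by $y(x)/y(x')\to1$. The Gaussian model consists of $X_i$ and $X'_i=sS(i/K)+t\xi'_i$, with the same $S$ and new independent $\xi'_i$.

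Assume $x'\ge x$, and let $E_i=\{X_i>y(x)\text{ or }X_i'>y(x')\}$. Then (5) holds with $\omega r(\zeta)$ replaced by
$$\tilde r(\zeta)=r(\zeta)+\big(1-hr(\zeta)\big)\,r\big(\zeta-(x'-x)/\theta_n\big).$$
Since $r\le\tilde r\le2r$, all the bounds of Step 5 persist up to constants. Also $\tilde r(\zeta)\to\tilde\omega e^\zeta$ locally uniformly, where $\tilde\omega=1+e^{-(x'-x)/\theta}$. Step 5 therefore gives $n\rho\to\tilde\omega^\theta e^{-x}$, and (4) proves the claim. ■
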